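# ITERATED PARTIAL CONJUGATION: THREE FACTORS VERSUS FOUR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Partial conjugacy is an involution on equivalence classes of closed proper saddle functions, but not on the functions themselves. We ask how many functions can be derived from a given one by conjugating repeatedly, in any order, in the factors of a finite-dimensional product space. With at most three factors, the number is bounded in terms of the dimension alone. With four factors, a single closed convex semialgebraic function can produce infinitely many. Indeed, for a suitable function, two fixed cycles of conjugations imitate any two given invertible matrices, and exact periods of every length occur. With any number of factors, a closed proper convex function produces only finitely many, provided that the coordinate projections of its effective domain and of that of its conjugate are closed.

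**Introduction.** Fenchel's conjugacy [1] returns a closed convex function to itself in two steps. Rockafellar's conjugacy for saddle functions [6], [7], [8] does so only up to equivalence, but the discrepancy is simple: the formulas always deliver the least or the greatest member of a class. McLinden [5] unified these correspondences by splitting the space into four factors and conjugating in two of them. His operation is again an involution on classes. Its defining formulas, however, need not deliver extreme members, as the closure operations in Theorem 2 of [5] show. Applied a second time, they return to the original class but possibly to a different function.

This suggests a question in the spirit of Kuratowski's theorem that closure and complement derive at most fourteen sets from a given one [4], [2]. *How many functions can be derived from a given one by partial conjugation?* We show that finiteness depends on the number of factors. In all five degenerate cases listed in [5], which have at most three nontrivial factors, only finitely many functions arise. In the general case of four factors there can be infinitely many, and they can reproduce the orbit of a vector under any two invertible matrices.

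We know of no earlier treatment of this question. The closest results in convex analysis are McLinden's and Theorems 34.1 and 34.2 of [8], in which all the convex variables are closed at once, as are all the concave ones. For abstract closure operators on sets, Shallit and Willard [9] showed that complement and two commuting closures can generate infinitely many sets. Their example uses two auxiliary points to select the operation performed, and the auxiliary variables in our examples play a comparable role. Our counting argument uses the cascade idea familiar from automata theory [3].

**Results and discussion.** Terminology is that of [8], and $\delta_B$ denotes the indicator function of a set $B$. Let $E=E_1\times\cdots\times E_r$ be a product of Euclidean spaces, of total dimension $d$. For $S\subset\{1,\dots,r\}$, write $S'$ for the complement and $x_S=\pi_Sx$ for the corresponding coordinates of $x$. Let $f$ be a closed proper convex function on $E$, and put
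$$C=\operatorname{dom}f,\qquad D=\operatorname{dom}f^*,\qquad C_S=\pi_SC,\qquad D_S=\pi_SD.$$
Let $\Omega_S=\Omega_S(f)$ consist of the extended-real-valued functions $K(x_{S'},p_S)$, convex in $x_{S'}$ and concave in $p_S$, such that
$$\langle x_{S'},p_{S'}\rangle-f^*(p)\le K(x_{S'},p_S)\le f(x)-\langle x_S,p_S\rangle\qquad\text{for all }x,p.\tag{1}$$
By Theorem 34.2 of [8], $\Omega_S$ is an equivalence class of closed proper saddle functions with effective domain $C_{S'}\times D_S$, and every such class arises in this way. For $S=\emptyset$ its only member is $f$, and for $S'=\emptyset$ its only member is $-f^*$.

Conjugation in the $j$th factor is defined by
$$T_jK=\inf_{x_j}\{K-\langle x_j,p_j\rangle\}\quad(j\notin S),\qquad T_jK=\sup_{p_j}\{K+\langle x_j,p_j\rangle\}\quad(j\in S).\tag{2}$$
Apart from signs, the functions $H_1$ and $H_2$ of [5] result from applying two of these operations in the two possible orders. The operation $T_j$ maps $\Omega_S$ into $\Omega_{S\triangle\{j\}}$, so a *word* in the $T_j$ describes a walk along the edges of an $r$-cube. A *round trip* is a word in which each $T_j$ occurs an even number of times; it maps each class into itself. The *orbit* of $K$ is the set of all functions obtained from $K$ by words.

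For $r=2$, the orbit of $f$ consists of $f$, $-f^*$, and the least and greatest members of the two other classes. Our first theorem extends this finiteness by one factor.

**THEOREM 1.** *Suppose $r\le3$. There is a number $c(d)$, depending only on $d$, such that the orbit of every $K\in\Omega_S(f)$ has at most $c(d)$ elements. Moreover, for every round trip $W$ the sequence $W^mK$ is eventually constant.*

Both assertions fail for four factors.

**THEOREM 2.** *Suppose $r=4$. There are a word $W_0$ and round trips $W_1,W_2$ with the following property. Let $A_1,A_2$ be invertible $n\times n$ matrices and let $b\in\mathbb R^n$. Then there are a closed proper convex semialgebraic function $f$, with each $E_j=\mathbb R^{6n+2}$, and an injective linear map $\iota$ from $\mathbb R^n$ into the effective domain of $K=W_0f$, such that for all $i_1,\dots,i_m\in\{1,2\}$ the function*
$$(W_{i_m}\cdots W_{i_1}K)\circ\iota$$
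*has $A_{i_m}\cdots A_{i_1}b$ as its unique minimizer.*

*If $A_1$ is the rotation of the plane through $2\pi/k$, where $k\ge2$, and $b\ne0$, then $f$ can be chosen so that, in addition, the sequence $W_1^mK$ is periodic with least period $k$.*

For instance, take
$$A_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.$$
Then distinct words in $W_1,W_2$ give distinct functions, since the Euclidean algorithm recovers the word from the minimizer. These functions all belong to one equivalence class, yet they differ in finite values taken on its effective domain.

The next theorem locates the source of this behavior.

**THEOREM 3.** *Let $r$ be arbitrary, and suppose that all the sets $C_S$ and $D_S$ are closed, as they are when $f$ is polyhedral. Then the size of the orbit of $f$ is bounded in terms of $r$ and $d$. Moreover, $W^mK$ is eventually constant for every $K$ in this orbit and every round trip $W$.*

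Before turning to the proofs we give two examples. They use Lemma 1 below, by which $T_jT_j$ is the closure operation $\operatorname{cl}_j$ in the $j$th variable.

EXAMPLE 1 (*Six real variables*). Take six one-dimensional factors with variables $s_1,s_2,t_1,t_2,u_1,u_2$. Let $\theta_i$ and $q_i$ be dual to $t_i$ and $u_i$, and put $\Sigma=\{v\in\mathbb R^2\mid |v_1-v_2|\le1\}$. Define
$$f=\min\{e^{v_1}\mid v\in\Sigma,\ |u-v|^2\le\lambda\tau\}$$
if $s_1=s_2=\lambda\ge0$ and $\tau=t_1+t_2\ge0$, and $f=+\infty$ otherwise. Let $K=T_{t_2}T_{t_1}f$. We follow the restriction to $s=\theta=0$, which initially is $e^{u_1}+\delta_\Sigma(u)$.

We have $s_1=s_2$ on $C$ and $\theta_1=\theta_2$ on $D$. Hence, by Lemma 1, the operation $\alpha=\operatorname{cl}_{s_2}\operatorname{cl}_{s_1}$ changes nothing where $p_S\in D_S$ and produces $-\infty$ elsewhere. Likewise $\beta=\operatorname{cl}_{\theta_2}\operatorname{cl}_{\theta_1}$ changes nothing where $x_{S'}\in C_{S'}$ and produces $+\infty$ elsewhere.

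For $\lambda>0$ we have $\inf_tf=0$. So for $S=\{t_1,t_2,u_i\}$, the point $(0,0,q_i)$ lies in $D_S$ only when $q_i=0$. Thus $T_{u_i}\alpha T_{u_i}$ minimizes the restriction over $u_i$, while $\beta$ adds $\delta_\Sigma$ to it. The round trip
$$W=\beta\,T_{u_2}\alpha T_{u_2}\,\beta\,T_{u_1}\alpha T_{u_1}$$
therefore satisfies $(W^mK)(0)=e^{-2m}$.

For one-dimensional factors, then, orbits are always finite in dimension three and can be infinite in dimension six. We have not decided dimensions four and five.

EXAMPLE 2 (*The bound must depend on $d$*). Let $f$ be the indicator of
$$\{(t,y)\mid t>0,\ y_1\ge\cdots\ge y_n\ge1/t\}.$$
Take as the three factors $t$, the odd coordinates of $y$, and the even coordinates of $y$. Starting from $(T_1f)(0,\cdot)$ and closing alternately in the last two factors, we obtain in turn the indicators of $\{y_1\ge\cdots\ge y_n\ge0,\ y_m>0\}$ for $m=n,\dots,1$. Hence $c(n+1)\ge n$. The upper bound given by our proof is far larger.

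**Proofs.** Every statement has a dual, obtained on replacing $f,x,S,K$ by $f^*,p,S',-K$. As in [8], the closure of a convex function which takes the value $-\infty$ is identically $-\infty$. The first lemma collects known facts.

LEMMA 1. *Let $K\in\Omega_S$ and let $p\in\pi_SE$.*

(a) *$T_jK\in\Omega_{S\triangle\{j\}}$, $T_j^2K=\operatorname{cl}_jK$ and $T_j^3K=T_jK$.*

(b) *If $p\in D_S$, then $K(\cdot,p)$ is proper, with effective domain between $C_{S'}$ and $\operatorname{cl}C_{S'}$. If $p\notin D_S$, then $K(\cdot,p)=-\infty$ on $\operatorname{ri}C_{S'}$.*

(c) *All members of $\Omega_S$ agree where $x_{S'}\in\operatorname{ri}C_{S'}$ or $p\in\operatorname{ri}D_S$.*

(d) *If $S'=\{j,k\}$ and $p\notin D_S$, then $(\operatorname{cl}_k\operatorname{cl}_jK)(\cdot,p)\equiv-\infty$.*

PROOF. The operations (2) preserve convexity-concavity. For $j\notin S$, subtracting $\langle x_j,p_j\rangle$ from (1) shows that $T_jK$ satisfies (1); the case $j\in S$ is dual. The rest of (a) is the biconjugate theorem.

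The greatest member of $\Omega_S$, as a function of $x_{S'}$, has effective domain $C_{S'}$ and conjugate $f^*(\cdot,p)$, and its closure is the least member. This gives (b) and (c). In (d), the value $-\infty$ supplied by (b) is spread over a translate of $E_j$ by $\operatorname{cl}_j$, and then everywhere by $\operatorname{cl}_k$. ∎

We use freely the following facts about faces [8, §18]. Each point of a convex set $B$ lies in the relative interior of exactly one face. A face meeting the relative interior of a convex subset of $B$ contains that subset. Every face $B'$ equals $B\cap\operatorname{cl}B'$, and nested faces of equal dimension coincide. We also use the following consequence of Theorems 6.6 and 7.5 of [8]: if $h$ is proper convex on $V\times W$, then
$$(\operatorname{cl}h)(\cdot,y)=\operatorname{cl}(h(\cdot,y))\qquad\text{for }y\in\operatorname{ri}(\pi_W\operatorname{dom}h).\tag{3}$$

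Call $I\subset B$ an *ideal* of $B$ if it contains the open segment joining any point of $I$ to any point of $B$. Linear images and inverse images of ideals are ideals. An ideal meeting a convex subset of $B$ contains the relative interior of that subset.

For $y\in C_S$, let $F(y)$ be the face of $C$ obtained by pulling back the face of $C_S$ which has $y$ in its relative interior. Define the face $G(p)$ of $D$ similarly for $p\in D_S$. For a face $F$ of $C$, the set $\{y\in C_S\mid F(y)=F\}$ is either empty or equal to $\operatorname{ri}\pi_SF$. For each $m$, the set $\{y\in C_S\mid\dim F(y)>m\}$ is an ideal of $C_S$.

The proof of Theorem 1 requires four further lemmas. For the first, let $h=h_0$ be proper convex on $V\times W$, a space of dimension at most $d$. Obtain $h_n$ from $h_{n-1}$ by closing in the $W$-variable if $n$ is odd and in the $V$-variable if $n$ is even. Each $h_n$ is convex and lies between $\operatorname{cl}h$ and $h$. Put $\rho_n=\pi_V$ for odd $n$ and $\rho_n=\pi_W$ for even $n$. The phrase "over $Y$" means "on $\rho_n^{-1}Y$".

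LEMMA 2. (a) *$h_n=h_{2d}$ for all $n\ge2d$.*

(b) *Let $H$ be an ideal of $B=\pi_W\operatorname{dom}h$, and construct $h'_n$ in the same way from $h'=h+\delta_{V\times H}$. Put*
$$H_0=H,\qquad H_n=\rho_n(\operatorname{dom}h_{n-1}\cap\rho_{n-1}^{-1}H_{n-1}).$$
*Then $H_n$ is an ideal of $\rho_n\operatorname{dom}h_n$, and $h'_n$ equals $h_n$ over $H_n$ and $+\infty$ elsewhere. If $Y$ is a nonempty convex subset of $\rho_n\operatorname{dom}h_n$ disjoint from $H_n$, there is a face $B'$ of $B$, disjoint from $H$, such that*
$$h_n\ge\operatorname{cl}(h+\delta_{V\times B'})\quad\text{over }Y.$$

PROOF. (a) Let $\Delta=\bigcup_n\operatorname{dom}h_n$, and let $I_c$ be the ideal of points whose face in $\Delta$ has codimension at most $c$. We show that $h_n$ is independent of $n\ge2c$ on $I_c$. This is clear for $I_0=\operatorname{ri}\operatorname{dom}h$. Assume it for $c-1$, and let $z\in\operatorname{ri}\Gamma$, where $\Gamma$ is a face of codimension $c$.

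Suppose that one of the two coordinate fibers of $\Delta$ through $z$ meets $I_{c-1}$. Then $I_{c-1}$ contains the relative interior of this fiber. So every closure along it at a step $n\ge2c-1$ gives the same value at $z$. Since $h_n(z)$ is nonincreasing, it is constant for $n\ge2c$.

Otherwise both fibers through $z$ lie in $\Gamma$. As $z\in\operatorname{ri}\Gamma$, so do the fibers through every point of $\Gamma$. The functions $h_n+\delta_\Gamma$ are then the alternating closures of $h+\delta_\Gamma$. They have a common closure and their domains have union $\Gamma$, so they all agree on $\operatorname{ri}\Gamma$.

(b) We use induction on $n$. For $n=0$, let $B'$ be the smallest face containing $Y$. Its relative interior meets $Y$, so $B'$ misses $H$.

For $n>0$, the set $I=\operatorname{dom}h_{n-1}\cap\rho_{n-1}^{-1}H_{n-1}$ is an ideal of $\operatorname{dom}h_{n-1}$, and $h'_{n-1}=h_{n-1}+\delta_I$. Hence $H_n=\rho_nI$ is an ideal of $\rho_n\operatorname{dom}h_{n-1}=\rho_n\operatorname{dom}h_n$. Over a point of $H_n$, the set $I$ contains the relative interior of the fiber of $\operatorname{dom}h_{n-1}$. So the sections of $h'_{n-1}$ and $h_{n-1}$ there have the same closure.

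Given $Y$, the convex set $Z=\operatorname{dom}h_{n-1}\cap\rho_n^{-1}Y$ misses $I$. The inductive hypothesis, applied to $\rho_{n-1}Z$, yields $B'$ with $h_{n-1}\ge\operatorname{cl}(h+\delta_{V\times B'})$ on $Z$, hence on $\rho_n^{-1}Y$. This closed minorant remains a minorant when the sections are closed. ∎

LEMMA 3. *Let $X$ and $P$ be nonempty relatively open convex sets in a Euclidean space, and put $\tilde P=P+(X-X)^\perp$. Let $\varphi$ be proper convex with $\operatorname{dom}\varphi\subset X$, and suppose that*
$$\varphi(x)\le\varphi(x')+\sup_{p\in P}\langle x-x',p\rangle\qquad(x,x'\in X).\tag{4}$$
*Then $\operatorname{dom}\varphi^*$ meets $\operatorname{cl}\tilde P$. If it meets $\tilde P$, then*
$$(\operatorname{cl}\varphi)(x)=\sup_{p\in P}\{\langle x,p\rangle-\varphi^*(p)\}\qquad(x\in X).$$

PROOF. Let $\chi$ be the infimal convolution of $\varphi$ with the support function of $\tilde P$. Then $\operatorname{dom}\chi\subset\operatorname{aff}X$, and $\chi=\varphi$ on $X$ by (4). Since $X$ is open in $\operatorname{aff}X$, the function $\chi$ is proper and $\operatorname{cl}\chi=\operatorname{cl}\varphi$ on $X$. Also $\chi^*=\varphi^*+\delta_{\operatorname{cl}\tilde P}$. This proves the first assertion, and the formula with $\operatorname{cl}\tilde P$ in place of $P$.

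If $\operatorname{dom}\varphi^*$ meets the relatively open set $\tilde P$, approximation along segments lets us replace $\operatorname{cl}\tilde P$ by $\tilde P$. Finally, the expression in braces is unchanged when a vector of $(X-X)^\perp$ is added to $p$. ∎

Now let $r=3$. The *lower* vertices $\{i\}$ and the *upper* vertices $\{i,j\}$ of the cube form a hexagon, in which the edge from $\{i\}$ to $\{i,j\}$ has *label* $j$. Throughout, $i,j,k$ are distinct.

Fix nonempty faces $F$ of $C$ and $G$ of $D$, and put $X_j=\operatorname{ri}\pi_jF$ and $P_j=\operatorname{ri}\pi_jG$. A *local function* at $S$ is a convex-concave function on $\prod_{j\in S'}X_j\times\prod_{j\in S}P_j$ which satisfies (1) for $x\in\prod X_j$ and $p\in\prod P_j$. Define $\hat T_j$ by (2), with the extrema restricted to $X_j$ or $P_j$. As in Lemma 1, it maps local functions to local functions.

Let $L$ be a local function at $\{i\}$, extended by $+\infty$ in its convex variables. By (1), $L>-\infty$. By concavity on the relatively open set $P_i$, the domain $\Delta$ of $L(p_i,\cdot,\cdot)$ does not depend on $p_i$. It contains $\pi_{\{j,k\}}\operatorname{ri}F$, so it projects onto $X_j$ and onto $X_k$.

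Call two such functions *similar* if they have the same closure in $(x_j,x_k)$ for each $p_i$. Equivalently, they have the same set $\operatorname{ri}\Delta$ and agree over it. Similarity at upper vertices is defined dually. By (3), the functions $\operatorname{cl}(L(p_i,x_j,\cdot))$ for $x_j\in X_j$, and hence $\hat T_kL$, depend only on the similarity class of $L$.

The *record* of a walk in the hexagon consists of its initial and final vertices and the ordered list of the directed edges by which the labels are first used.

LEMMA 4. *Two walks with the same record, performed with the operations $\hat T_j$ on the same local function, give similar results.*

PROOF. Call $L$ *regular in* $j$ if its sections in $x_j$ satisfy (4) with $X=X_j$ and $P=P_j$, or its sections in $p_j$ satisfy the dual condition. The operation $\hat T_j$ makes every function regular in $j$, and the other operations preserve this property.

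If $L$ is regular in the label $j$ of an edge at its vertex, then
$$\hat T_j\hat T_jL\ \text{ is similar to }L.\tag{5}$$
Indeed, at a lower vertex the conjugate of each section in $x_j$ is finite somewhere on $P_j$, by (1). So $\hat T_j\hat T_jL=\operatorname{cl}_jL$ by Lemma 3. Upper vertices are dual.

It suffices to show that a walk using only labels in which the function is already regular gives a result determined, up to similarity, by its endpoint. If there are at most two such labels, their edges form a forest, and the claim follows from (5) by canceling immediate reversals.

Suppose then that there are three. For $L$ at $\{i\}$, let $a(L)$ be the closure of the proper convex function $\hat T_iL$, extended by $+\infty$ to $E$. We claim that $a(L)$ and the similarity class of $L$ determine each other. For $z=(x_j,x_k)\in\Delta$, the function
$$\gamma(x_i,z)=\sup_{p_i\in P_i}\{L(p_i,z)+\langle x_i,p_i\rangle\}$$
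is the conjugate of $-L(\cdot,z)$, and it is jointly convex. Put $\tilde X_i=X_i+(P_i-P_i)^\perp$. By Lemma 3, $\gamma(\cdot,z)$ is finite somewhere on $\operatorname{cl}\tilde X_i$ for every $z\in\Delta$. By (1), $\gamma$ is finite on $\operatorname{ri}F$. By convexity, therefore, $\gamma(\cdot,z)$ is finite somewhere on $\tilde X_i$ for every $z\in\operatorname{ri}\Delta$. Lemma 3 now gives
$$L(p_i,z)=\inf_{x_i\in X_i}\{(\hat T_iL)(x_i,z)-\langle x_i,p_i\rangle\}\qquad(z\in\operatorname{ri}\Delta).$$
In particular, the projection of $\operatorname{dom}\hat T_iL$ lies between $\operatorname{ri}\Delta$ and $\Delta$. Hence $a(L)$ depends only on the values of $L$ over $\operatorname{ri}\Delta$, and by (3) it determines them.

For $M$ at $\{i,j\}$ we have $a(\hat T_iM)=a(\hat T_jM)$, because suprema commute. Together with (5), this shows that $a$ has the same value at every lower vertex of the walk. The similarity class at a lower vertex is thus determined. By (5), so is the class at an upper vertex. ∎

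The last preparatory lemma is combinatorial. Consider a process which reads letters from a finite alphabet and at each step updates the *contents* of a family of *cells*. Each cell has a *rank* in $\{0,\dots,2d\}$, and each string of letters has one of finitely many *types*. Suppose that at each step each cell is either *reset* or *carried*, subject to two rules.

(i) Which alternative occurs for a given cell, and its content after a reset, are determined by the letter and the previous contents of the cells of higher rank.

(ii) If a cell is carried throughout a string, its final content is determined by its initial content and the type of the string.

LEMMA 5. *The number of configurations reachable from a given one is bounded in terms of $d$ and the numbers of letters and types. Suppose that along an infinite string the letters are eventually periodic with period $l$, and that for each $t_0$ so is the type of the substring from $t_0$ to $t$. Then the configurations are eventually periodic with period $l$.*

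PROOF. We argue by downward induction on $m$, assuming both assertions for the part of the configuration of rank greater than $m$. Mark each step with its letter and the preceding value of that part. There are boundedly many marks. The *signature* of a string consists of its type, the marks that occur, listed in order of last occurrence, and the type of the substring following each last occurrence. There are boundedly many signatures.

By (i), a cell of rank $m$ is reset exactly at the marks in a set depending only on the cell, and the mark determines the new content. So the signature identifies the mark of the last reset, if there is one, and by (ii) it determines the final content. This proves the first assertion.

In the periodic case the marks are eventually periodic with period $l$. Hence so are the signatures of the initial substrings. ∎

PROOF OF THEOREM 1. We may assume $r=3$ and $d\ge1$. A walk through $\emptyset$ or $\{1,2,3\}$ restarts there from $f$ or $-f^*$, and a round trip which does this satisfies $W^2K=WK$. It therefore suffices to treat walks in the hexagon.

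Once an edge with label $j$ has been traversed, further steps along it merely interchange two functions, since $T_j^3=T_j$. We call these the current *pair*. The pair changes only when the walk turns onto another edge. A maximal run of turns at one vertex will be called a *visit*. Visits alternate between lower and upper vertices. By duality we need only describe those at lower vertices.

Consider a visit to $\{i\}$ which enters along the edge with label $j$. The member $K(p_i,x_j,x_k)$ of the incoming pair is closed in $x_j$. A visit with $n$ turns replaces it by $\cdots\operatorname{cl}_j\operatorname{cl}_kK$, with $n$ closures. If $n$ is odd, the visit leaves along the edge with label $k$ and is called a *crossing*. If $n$ is even, it leaves along the entering edge. By Lemma 1(d), the outgoing pair is $-\infty$ for $p_i\notin D_i$. By Lemmas 1(b) and 2(a), we may assume $n\le2d+1$. Thus visits form a finite alphabet.

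For every visit after the first, the dual of the preceding observation shows that $K=+\infty$ when $x_k\notin C_k$. So the outgoing pair is determined by the visit and by the *core* of the incoming pair, that is, the family of closed proper convex functions
$$K(p_i,\cdot,x_k),\qquad(p_i,x_k)\in D_i\times C_k.$$
It remains to apply Lemma 5 to the cores, starting after the first visit.

The cells are the pairs $(F,G)$ of nonempty faces of $C$ and $D$, with rank $\dim F+\dim G$. The content of a cell consists of the current edge and the restriction of the core to
$$\{(p_i,x_k)\mid G(p_i)=G,\ F(x_k)=F\}.$$
This set is either $P_i\times X_k$ or empty. A cell whose set is empty after a visit counts as reset.

*Rule* (i). Take a cell whose set is nonempty after the visit described above, and let $p_i\in P_i$. Apply Lemma 2(b) with $V=E_j$, $W=E_k$,
$$h=K(p_i,\cdot,\cdot),\qquad B=C_k,\qquad H=\{y\in C_k\mid\dim F(y)>\dim F\}.$$
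The function $h'$ is determined by the incoming contents of cells of higher rank.

The sets $\operatorname{dom}h_m$ do not depend on $p_i\in P_i$, since $h_m$ is concave in $p_i$ and never $-\infty$ on $D_i$. Hence $H_n$ does not depend on $p_i$. Put $Y=X_j$ for odd $n$ and $Y=X_k$ for even $n$. The relatively open convex set $Y$ lies in $\rho_n\operatorname{dom}h_n$, so it is either contained in the ideal $H_n$ or disjoint from it. Since $H_n=\rho_n\operatorname{dom}h'_n$, the function $h'$ decides which.

If $Y\subset H_n$, the outgoing content is given by $h'_n$, and we say that the cell is reset. Otherwise we say that it is carried. This establishes (i).

In the carried case, let $B'$ be the face supplied by Lemma 2(b), and put $h^\flat=\operatorname{cl}(h+\delta_{E_j\times B'})$. For $z\in\operatorname{ri}F$, the point $(z_j,z_k)$ lies over $Y$ and $h_n$ is finite there. So $z_k\in C_k\cap\operatorname{cl}B'=B'$. The face $C\cap\pi_k^{-1}B'$ therefore contains $F$. Its dimension is at most $\dim F$, because $B'$ misses $H$. Thus it equals $F$, so that $B'=\pi_kF$ and the incoming set of the cell is $P_i\times X_k$.

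By (3) and the closedness of $h$ in $x_j$, we have $h^\flat=h$ on $E_j\times X_k$. Also $h^\flat\le h_n\le h$ over $Y$. If $n$ is even, it follows that the content is unchanged. If $n$ is odd and $x_j\in X_j$, then $h_n(x_j,\cdot)$ is closed, equals $+\infty$ off $\operatorname{cl}X_k$, agrees with $h(x_j,\cdot)$ on $X_k$, and is finite somewhere on $X_k$. Hence the outgoing content is
$$\operatorname{cl}(L(p_i,x_j,\cdot)),\qquad(p_i,x_j)\in P_i\times X_j,\tag{6}$$
where $L$ is the local function obtained by restricting $K$.

*Rule* (ii). Suppose a cell is carried throughout a string of visits. Only the crossings change its content, and successive crossings occur at equal or adjacent vertices. Suppose one crossing starts from the local function $L$. If the next occurs at the same vertex, then by (6) it starts from a function similar to $L$. If it occurs at the other end of the outgoing edge, it starts from $\hat T_kL$. Moreover, (6) depends only on the similarity class of $L$.

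Define the type of a string to consist of its entering and outgoing edges, together with the record of the walk traced by its crossed vertices, if there are any. There are finitely many types, and Lemma 4 gives (ii). The bound $c(d)$ now follows from Lemma 5.

Finally, consider the walk $WWW\cdots$. If it has no turns, or ends in an unending visit, then $W^mK$ is eventually constant by Lemmas 1(a) and 2(a). Otherwise its visits are eventually periodic, with a period corresponding to one copy of $W$. The same is true of the types in Lemma 5, because a list of first uses eventually stops changing. The cores are therefore eventually periodic with this period, and again $W^mK$ is eventually constant. ∎

We turn to the construction for Theorem 2. Let $\mathcal E$ be the set of ordered pairs $\{12,23,31,24,41\}$. Put $A_{31}=A_1$ and $A_{41}=A_2$, and let $A_e$ be the identity for the other $e\in\mathcal E$. Let
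$$U_j=\mathbb R^n\times(\mathbb R^n)^{\mathcal E},\qquad U=U_1\times\cdots\times U_4,$$
with elements $u_j=(a_j,w_j)$, where $w_j=(w_{j,e})_{e\in\mathcal E}$. We regard $U_S=\prod_{j\in S}U_j$ as a subspace of $U$. Define
$$\ell_e(u)=A_ea_j-a_k+w_{j,e}+w_{k,e}\qquad(e=jk\in\mathcal E),$$
$$M=\bigcap_e\ker\ell_e,\qquad N=\{u\mid w_1=w_2,\ w_3=w_4=0\},$$
$$g(u)=\operatorname{dist}(u,N)^2,\qquad h(u)=|A_1a_3-b|^2+\delta_M(u).$$
Note that $\pi_kM=U_k$ for every $k$, that $\operatorname{dom}g^*=N^\perp$, and that $Q=\operatorname{dom}h^*$ is a subspace.

Let $E_j=\mathbb R\times\mathbb R\times U_j$, with variables $x_j=(s_j,t_j,u_j)$ and dual variables $p_j=(\sigma_j,\theta_j,q_j)$. Define
$$f(x)=g(u)+\min\{h(v)\mid|u-v|^2\le\lambda\tau\}$$
if $s_1=\cdots=s_4=\lambda\ge0$ and $\tau=t_1+\cdots+t_4\ge0$, and put $f(x)=+\infty$ otherwise. The second term is the infimal convolution of $h$ with the indicator of the closed convex cone $\{(\lambda,\tau,z)\mid\lambda,\tau\ge0,\ |z|^2\le\lambda\tau\}$. The minimum is over a compact ball which is locally bounded in $x$. So $f$ is closed, proper, convex and semialgebraic.

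The polar of this cone is $\{(\sigma,\theta,q)\mid\sigma,\theta\le0,\ |q|^2\le4\sigma\theta\}$. Using Theorem 16.4 of [8], we obtain the following descriptions when $S$ and $S'$ are nonempty.

- A point belongs to $C_{S'}$ exactly when its $s_j$ have a common value $\lambda$, and either $\lambda>0$, or $\lambda=0$ and $u_{S'}\in\pi_{S'}M$.
- A point belongs to $D_S$ exactly when its $\theta_i$ have a common value $\theta$, and either $\theta<0$ and $q_S\in\pi_S(N^\perp+Q)$, or $\theta=0$ and $q_S\in\pi_SN^\perp$.

In each case the first alternative describes the relative interior.

Let $c\in\mathbb R^4$ have sum zero, and let $K\in\Omega_S$ be in the orbit of $f$. Translating $t_{S'}$ by $c_{S'}$ subtracts $\langle c_S,\theta_S\rangle$ from $K$, and translating $\sigma_S$ by $c_S$ adds $\langle c_{S'},s_{S'}\rangle$. Indeed, these identities hold for $f$, and a change of variable in (2) shows that each $T_j$ preserves them. Consequently, if $S$ and $S'$ are nonempty,
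$$K\text{ is independent of }t_{S'}\text{ where }\theta_S=0,\quad\text{and of }\sigma_S\text{ where }s_{S'}=0.\tag{7}$$

Let $K^0(u_{S'},q_S)$ be the restriction of $K$ obtained by setting all the scalar variables $s,t,\sigma,\theta$ to zero. Suppose that only the scalar variables outside the $j$th factor are set to zero. Then (7), Lemma 1(b) and the descriptions above give
$$K=K^0+\delta_{\{0\}}(s_j)\quad\text{if }j\notin S,\ 1\le|S|\le2,\ q_S\in\pi_SN^\perp,\tag{8}$$
$$K=K^0-\delta_{\{0\}}(\theta_j)\quad\text{if }j\in S,\ 2\le|S|\le3,\ u_{S'}\in\pi_{S'}M.\tag{9}$$

Let $\Phi$ be the family of partial quadratic convex functions $\phi$ on $U$ [8, §12] satisfying $g\le\phi\le g+h$. For $\phi\in\Phi$, the sets $\operatorname{dom}\phi$ and $\operatorname{dom}\phi^*$ are subspaces containing $M$ and $N^\perp$ respectively. For $S=\{i,i'\}$ and $S'=\{j,k\}$, put
$$Z_S=\operatorname{cl}_{i'}\operatorname{cl}_i\operatorname{cl}_k\operatorname{cl}_j,\qquad\Pi_S\phi=(\phi\,\square\,\delta_{N\cap U_S})+\delta_{M+U_S}.$$
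Both $\phi\,\square\,\delta_{N\cap U_S}$ and $\Pi_S\phi$ belong to $\Phi$.

LEMMA 6. *Let $|S|=2$, let $K\in\Omega_S(f)$ be in the orbit of $f$, and suppose $K^0\in\Omega_S(\phi)$ with $\phi\in\Phi$. Put $K_1=Z_SK$.*

(a) *$K_1^0$ is the greatest member of $\Omega_S(\Pi_S\phi)$.*

(b) *For $i\in S$ and $j\notin S$, we have $(T_iT_jK_1)^0\in\Omega_{S\triangle\{i,j\}}(\Pi_S\phi)$.*

(c) *$K_1$ is determined by $K_1^0$.*

PROOF. (a) For $q_S\in\pi_SN^\perp$, the function $K^0(\cdot,q_S)$ agrees with the least member of $\Omega_S(\phi)$, by Lemma 1(c), and so is closed. By (8), it is unaffected by $\operatorname{cl}_j$ and $\operatorname{cl}_k$. For all other $q_S$, Lemma 1(d) shows that these closures produce $-\infty$.

Thus $(\operatorname{cl}_k\operatorname{cl}_jK)^0$ is the least member of $\Omega_S(\phi')$, where $\phi'^*$ is the restriction of $\phi^*$ to $\{q\mid q_S\in\pi_SN^\perp\}=(N\cap U_S)^\perp$. That is, $\phi'=\phi\,\square\,\delta_{N\cap U_S}$. The dual argument, using (9), shows that the remaining two closures produce the greatest member of $\Omega_S(\phi'+\delta_{M+U_S})$.

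(b) Clearly $(T_jK_1)^0\le T_j(K_1^0)$, and by (8) equality holds when $q_S\in\pi_SN^\perp$. For all other $q_S$ the right side is $-\infty$, because $\Pi_S\phi$ is invariant under $N\cap U_S$ and its domain projects onto $U_k$. So equality always holds. Since $\pi_kM=U_k$, (9) then gives $(T_iT_jK_1)^0=T_iT_j(K_1^0)$. Now apply Lemma 1(a).

(c) If $x_{S'}\notin C_{S'}$, then $K_1=+\infty$ by the dual of Lemma 1(d). Suppose $x_{S'}\in C_{S'}$. By Lemma 1(b) and (c), the value depends only on $f$ unless $x_{S'}\notin\operatorname{ri}C_{S'}$ and $p_S\in\operatorname{cl}D_S\setminus\operatorname{ri}D_S$. In that case $s_{S'}=0$ and $\theta_S=0$, and by (7) the value is that of $K_1^0$. ∎

PROOF OF THEOREM 2. For $e\in\mathcal E$, let $S_e$ be the complement of $e$ in $\{1,2,3,4\}$. To *move* from a two-element set $S$ to $\tilde S=S\triangle\{i,j\}$, where $i\in S$ and $j\notin S$, will mean to apply $Z_{\tilde S}T_iT_j$. Define the three words as follows.

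- $W_0$ applies $Z_{\{1,2\}}T_2T_1$ and then moves to $S_{31}$ and to $S_{12}$.
- $W_1$ moves from $S_{12}$ to $S_{23}$, $S_{31}$, $S_{12}$.
- $W_2$ moves from $S_{12}$ to $S_{24}$, $S_{41}$, $S_{12}$.

From the definition of $f$ we have $(T_2T_1f)^0\in\Omega_{\{1,2\}}(g+h)$. By Lemma 6, we need only follow the effect of the operations $\Pi_S$ on $g+h$.

Every $e\in\mathcal E$ contains $1$ or $2$. So the values of the $\ell_e$ can be prescribed arbitrarily by choosing $w_1=w_2$, and $M+(N\cap U_{\{1,2\}})=U$. Hence
$$\Pi_{\{1,2\}}(g+h)=g+|A_1a_3-b|^2.$$

For $e\in\mathcal E$ we have $M+U_{S_e}=\ker\ell_e$, because every other $\ell_{e'}$ involves a variable $w_{m,e'}$ with $m\in S_e$. Also $N\cap U_{S_e}$ is just the space of the two variables $a_m$, $m\in S_e$. So $\Pi_{S_e}$ minimizes over these two variables and then imposes $\ell_e=0$. It follows that after each move to a set $S_{jk}$ the function has the form
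$$g(u)+\psi(a_j,w)+\delta_{\ker\ell_{jk}}(u),$$
and that the next move, to $S_{kl}$, replaces $\psi(a,w)$ by
$$\psi\bigl(A_{jk}^{-1}(a-w_{j,jk}-w_{k,jk}),\,w\bigr).$$

After $W_0$ we therefore have $\psi(a,0)=|a-b|^2$. Each $W_i$ replaces $\psi(a,w)$ by $\psi(A_i^{-1}a-\Lambda_iw,w)$, for a certain linear map $\Lambda_i$. After $W_{i_m}\cdots W_{i_1}W_0$, the function $\psi$ is nonnegative, and $\psi(a,0)$ vanishes only at $a=A_{i_m}\cdots A_{i_1}b$.

Let $\iota(a)$ be the point with $a_1=a_2=a$ and all other coordinates zero. It lies in $C_{\{1,2\}}\times D_{\{3,4\}}$. By Lemma 6(a), the value of $W_{i_m}\cdots W_{i_1}K$ there is
$$\min_{w_3,w_4}\{|w_3|^2+|w_4|^2+\psi(a,(0,0,w_3,w_4))\}.$$
This is nonnegative, and it vanishes exactly when $\psi(a,0)=0$. The first assertion follows.

If $A_1$ is the rotation through $2\pi/k$, then for each $w$ the affine map $a\mapsto A_1^{-1}a-\Lambda_1w$ has a fixed point, and hence has order $k$. So $W_1^k$ restores $\psi$, and $W_1^kK=K$ by Lemma 6(a) and (c). For $b\ne0$, the minimizers $A_1^mb$ show that there is no shorter period. ∎

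PROOF OF THEOREM 3. Let $K\in\Omega_S$ be obtained from $f$ by a word. Since the sets are closed, Lemma 1(b) gives $K=+\infty$ where $x_{S'}\notin C_{S'}$ and $p_S\in D_S$, and $K=-\infty$ in the opposite case.

We first determine all the values outside the effective domain. List the indices in order of their last use, with unused indices first. Given a point outside the effective domain, take the shortest initial segment $B$ of the list for which
$$x_{B\setminus S}\notin C_{B\setminus S}\quad\text{or}\quad p_{B\cap S}\notin D_{B\cap S},$$
and let $m$ be its last index. We claim that $K$ is $+\infty$ at this point if $m\notin S$, and $-\infty$ if $m\in S$.

This holds for $f$. By duality it suffices to check that it is preserved by $T_j$ for $j\notin S$, which moves $j$ to the end of the list. Compute $m$ for the new point and the new list.

- If $m=j$, only the condition on $p$ fails, and the value is $-\infty$ by the first paragraph.
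- If $m\ne j$ and $m\notin S$, then for every $x_j$ the first failure in the old list is a failure of the condition on $x$. The infimum is $+\infty$.
- If $m\in S$, extend the coordinates of $x$ preceding $m$ to a point of $C$, and take $x_j$ from that point. The first failure in the old list is then at $m$, so the infimum is $-\infty$.

This proves the claim. There are at most $r!$ lists, and the list is the same after each repetition of a round trip.

It remains to treat the restriction of $K$ to $C_{S'}\times D_S$, which we do by Lemma 5. The letters are the directed edges of the cube, and the type of a string consists of its initial and final vertices. The cells and ranks are those of Theorem 1. The content of $(F,G)$ is now the vertex together with the restriction of $K$ to $\{F(x_{S'})=F,\ G(p_S)=G\}$. This set is either empty, in which case the cell counts as reset, or equal to
$$X\times P=\operatorname{ri}\pi_{S'}F\times\operatorname{ri}\pi_SG.$$

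In the latter case define
$$\gamma(x)=\sup_{p\in P}\{K(x_{S'},p)+\langle x_S,p\rangle\}\qquad(x_{S'}\in X),$$
with $\gamma=+\infty$ elsewhere. Since $K$ is finite on $X\times P$ and $P$ is relatively open, $\operatorname{dom}\gamma$ projects onto $X$. By (3), the content can be recovered from $\operatorname{cl}\gamma$ and $S$.

Consider a step $T_j$ with $j\notin S$, after which the set of the cell is $X^+\times P^+\ne\emptyset$. The fiber of $C_{S'}$ over a point of $X^+$ is a fiber of $\pi_{S'}F$. By Theorem 6.8 of [8], its relative interior is the fiber of $X$. So the infimum in (2) may be restricted to $X$. All points of $X$ have $F(\cdot)=F$, and all points of $P$ have $G(\cdot)=G_1$ for a single face $G_1\supset G$. Thus the new content of $(F,G)$ is determined by the old content of $(F,G_1)$. If $G_1\ne G$, the cell is reset.

If $G_1=G$, we call the cell carried. In this case the fiber of $D_{S\cup\{j\}}$ over a point of $P$ has the fiber of $P^+$ as its relative interior. In forming the new function $\gamma^+$, take the supremum over $p_j$ first. The result is $\operatorname{cl}_jK$, which equals $K$ over $X$ and $+\infty$ off $\operatorname{cl}X$. Hence $\gamma^+=\gamma$ over $X$, and $\operatorname{dom}\gamma^+$ projects into $\operatorname{cl}X$. It follows that $\operatorname{cl}\gamma^+=\operatorname{cl}\gamma$.

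For a step with $j\in S$, the same alternative holds by duality. If the cell is carried, the reverse step is a carried step of the kind just treated. It restores the content, since $\operatorname{cl}_jK=K$ on the set of the cell. So $\operatorname{cl}\gamma$ is again unchanged. Rules (i) and (ii) therefore hold, and both assertions of the theorem follow from Lemma 5. ∎
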